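# Above a Critical Dimension, the Search of the Dynamical ART1 Network Can Evaluate Boolean Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**—The augmented ART1 network of Heileman, Georgiopoulos, and Abdallah is a system of differential equations designed to reproduce the category search of ART1. We ask what these equations compute when the input dimension grows. The weights are assumed to be fast-learned and constant during a search, and the parameters are assumed to satisfy explicit inequalities, which the published values do. It is shown that there is a critical dimension $M^*$, determined by the time scales and by the rational approximations of the weight parameter $L$. Below a constant multiple of $M^*$, the two networks search in the same order whenever the bottom-up inputs are distinct. For every vigilance below one, however, any Boolean circuit of size $s$ can be stored in $O(s)$ templates of dimension $O(sM^*)$. A single search then evaluates the circuit, on encoded inputs that ART1 places in one and the same category. Consequently, the dynamical network is exponentially smaller than any ART1 network for an explicit classification problem. At vigilance one the final categories agree in every dimension, barring ties.

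## I. INTRODUCTION

The ART1 neural network (ART1-NN) of Carpenter and Grossberg [1] classifies a binary pattern by trying its stored categories in decreasing order of bottom-up input until one of them passes a vigilance test. Heileman, Georgiopoulos, and Abdallah [2] wrote this procedure as a closed system of differential equations, the augmented ART1 network (AART1-NN). They noticed an obstacle [2, Appendix C]. After a reset, the input field needs a short time to recover, and during that time the categories that resemble the rejected one gain a head start. They excluded this effect through a constraint, CON14, which requires the bottom-up inputs to be well separated. That constraint concerns the data as well as the parameters, and it is hard to test.

In this paper we ask what the head start can compute. Under the assumptions stated in the abstract, the answer has three parts. First, for vigilance below one, we determine within constant factors the least input dimension at which it can change a classification. Second, we show that in higher dimensions it can turn the search into a walk that moves from each rejected template to the untried template overlapping it most. Such a walk can evaluate any Boolean circuit, with linear overhead. Third, we show that no choice of weights lets an ART1-NN of comparable size imitate this behavior.

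Some earlier work should be mentioned. The analyses of the AART1-NN in [2], [3] give sufficient conditions for agreement with ART1. Raijmakers and Molenaar gave a complete differential equation model of ART 2 [4], and the influence of the choice parameter on the idealized order of search was studied in [5]; see [6] for a survey. We know of no necessary condition on the dimension, and of no study of the expressive power of these equations. Transitions between memories driven by overlap appear in models of free recall [7]. The ability of greedy walks to evaluate circuits is known from complexity theory [8], [9], and Appendix B is a bounded-weight reduction of that kind. Our lower bound for ART1 adapts an argument of Hansen and Podolskii [10], also used for nearest neighbor rules [11], [12], to the presence of a vigilance test. What is new here is the critical dimension, and the proof that the unmodified equations of [2] carry out such walks.

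Section II reviews the network and Section III states the results. Section IV proves them, using three lemmas established in the appendices. Section V verifies our constraints for the parameter values of [2]. Section VI presents a network with 28 inputs on which the two models disagree, and Section VII concludes.

## II. THE AUGMENTED ART1 NEURAL NETWORK

### A. Architecture

The $F_1$ field has $M$ nodes, which we call *lines*. An input pattern is a nonempty set $I\subseteq\{1,\dots,M\}$, with indicator $I_i$. The $F_2$ field has $n$ *categories*, each with its own inhibitory node. There is also one reset node.

A *memory* is a list of nonempty templates $V_1,\dots,V_n\subseteq\{1,\dots,M\}$. The top-down and bottom-up traces have their fast learning values

$$z_{ji}=\mathbf 1[i\in V_j],\qquad z_{ij}=\frac{L\,\mathbf 1[i\in V_j]}{\sigma+|V_j|},\qquad \sigma=L-1>0 .$$

As in the analysis of [2], the traces are held constant during a search.

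### B. Operation of the ART1-NN

With $\Omega=D_2L$, the bottom-up input to category $j$ is

$$O_j=\Omega\,\frac{|I\cap V_j|}{\sigma+|V_j|}<\Omega. \tag{1}$$

Category $j$ *passes* if $|I\cap V_j|\ge\rho|I|$, where $\rho\in(0,1]$ is the vigilance. The ART1-NN tries the categories in decreasing order of $O_j$. Its *outcome* is the first one that passes, or "none." Categories whose input is too small ever to activate them, namely those with $(1-A_2\delta_2)O_j\le\delta_2$ in the notation below, are ignored in both networks.

### C. Network Equations

We take the $F_2$ time constant $\epsilon_2$ as the unit of time. Let $x_i$, $y_j$, $\hat y_j$, and $x_r$ be the activities of the lines, categories, inhibitory nodes, and reset node. Put

$$X=\{i:x_i>\delta_1\},\quad f_j=\mathbf 1[y_j>\delta_2],\quad \hat f_j=\mathbf 1[\hat y_j>\hat\delta_2],\quad T_j=D_2\sum_{i\in X}z_{ij}.$$

A line is *on* if it lies in $X$, and a category is *active* if $f_j=1$. While $I$ is presented, the equations of [2] read

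$$\epsilon_1\dot x_i=-x_i+(1-A_1x_i)\Big(I_i+D_1\sum_jf_jz_{ji}\Big)-(B_1+C_1x_i)\sum_jf_j, \tag{2}$$

$$\dot y_j=-y_j+(1-A_2y_j)(f_j+T_j)-(B_2+C_2y_j)\Big(\sum_{k\ne j}f_k+\hat f_j\Big), \tag{3}$$

$$\epsilon_r\dot x_r=-A_rx_r+\mathbf 1\big[|X|<\rho|I|\big],\qquad \dot{\hat y}_j=f_j\,\mathbf 1[x_r>\delta_r]. \tag{4}$$

All parameters are positive, and all activities start at zero. Between threshold crossings the equations are linear. A *dead heat* occurs if two categories reach $\delta_2$ at the same instant. In the absence of dead heats, the outcome of the AART1-NN is the category that remains active, or "none."

## III. THE CRITICAL DIMENSION

### A. Parameter Constraints

Several constraints in [2] use the relations $\ll$ and $\approx$. We work instead with the inequalities of Table II, whose symbols are defined in Table I. Parameters that satisfy them are called *admissible*. Admissibility does not involve $M$, $n$, $\rho$, or the memory.

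**TABLE I. Derived quantities, with rounded values for the parameters of [2, Table IV]**

| Symbol | Definition | Value |
|---|---|---|
| $\bar x$ | $1/(1+A_1)$ | $0.5$ |
| $x_-$ | $(1-B_1)/(1+A_1+C_1)$ | $0.004902$ |
| $\alpha,\ \alpha'$ | $(1+A_1)/\epsilon_1,\ \ (1+A_1+C_1)/\epsilon_1$ | $20,\ 1020$ |
| $\beta$ | $B_2/C_2$ | $1$ |
| $g,\ G$ | $1-A_2\delta_2,\ \ 1+A_2\beta$ | $0.997,\ 1.3$ |
| $\Lambda,\ v$ | $1+A_2\Omega,\ \ \beta+G\Omega$ | $1.303,\ 2.313$ |
| $r$ | $A_r^{-1}[1-(1-\delta_1/\bar x)^{A_r/(\alpha\epsilon_r)}]$ | $0.01$ |
| $d$ | $\epsilon_r(\delta_r-r)$ | $0.001$ |
| $\tau$ | $(\delta_1-x_-)/[\alpha(\bar x-\delta_1)]$ | $5.20\times10^{-4}$ |
| $\tau'$ | $(\delta_1-x_-)(1-e^{-\alpha'd/2})/[\alpha(\bar x-x_-)]$ | $2.06\times10^{-4}$ |
| $F,\ F'$ | $\beta/v-\tau,\ \ (\beta+\delta_2)/(g\Omega/4-\delta_2)$ | $0.432,\ 4.18$ |
| $\chi$ | $3e^{-\alpha F}/[A_1(\bar x-x_-)]$ | $1.08\times10^{-3}$ |
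| $\xi$ | $\chi(\tau+1/\alpha')$ | $1.61\times10^{-6}$ |
| $\mu$ | $\tfrac12g\tau'e^{-\Lambda\tau}-15G(\xi+4\tau e^{-C_2d})$ | $6.9\times10^{-5}$ |

**TABLE II. Admissibility constraints**

| Label | Constraint |
|---|---|
| ADM1 | $x_-<\delta_1<\bar x$ and $\frac{D_1-B_1}{1+A_1D_1+C_1}<\delta_1<\frac{1+D_1-B_1}{1+A_1+A_1D_1+C_1}$ |
| ADM2 | $r<\delta_r<1/A_r$ |
| ADM3 | $\delta_2(1+A_2)<1$, $\ \delta_2<g\Omega/4$, $\ B_2\ge1+\Omega$ |
| ADM4 | $F>0$ and $e^{-A_rF/\epsilon_r}\le A_rr$ |
| ADM5 | $(\beta+\delta_2)e^{-C_2d}+v/C_2\le\delta_2$, $\ C_2d\ge1$, $\ 1/C_2\le\tau\le1$ |
| ADM6 | $\chi\le\min(1,\alpha'd/2)$ and $\mu>0$ |

The key quantity is $\tau$, which bounds the recovery time of the $F_1$ field after a reset. For a positive integer $Q$, let

$$\psi(Q)=\min\{|qL-p| : p,q\in\mathbb Z,\ 1\le q\le Q,\ qL\ne p\}.$$

This function is nonincreasing, with values in $(0,1]$. We define the *critical dimension*

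$$M^*=\min\{Q\ge1:\ \psi(Q)\le\tau Q^2\}, \tag{5}$$

and the constants (the last for $\rho<1$)

$$c_1=\Big\lceil\sqrt{\tfrac{2LG}{gF}}\Big\rceil,\qquad W=\Big\lceil\max\Big(30,\,L,\,\frac{3G\tau e^{\Lambda F'}}{\mu}\Big)\Big\rceil,\qquad c_2=\frac{12000\,W}{\rho(1-\rho)}.$$

### B. Statement of Results

A *circuit* has $m\ge1$ variables, two-input NOR gates, and one output. Its size is the number of variables plus the number of gates. An encoding $u\mapsto I(u)$ of binary vectors as patterns is *local* if every component of $I(u)$ is a constant, a variable, or a negated variable.

**Statement 1:** *Let the parameters be admissible, and consider any memory and pattern for which the $O_j$ are distinct.*

1. *If $M<M^*/c_1$, the AART1-NN has no dead heat, and it tries the same categories in the same order as the ART1-NN.*
2. *If $\rho=1$ and there is no dead heat, the two networks have the same outcome, whatever the value of $M$.*

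**Statement 2:** *Let the parameters be admissible and let $0<\rho<1$. For every circuit $\Phi$ of size $s$ there exist a memory with $n\le14s$ and $M\le c_2sM^*$, a local encoding, and two categories $H_0,H_1$ with the following properties.*

1. *On input $I(u)$, the AART1-NN has no dead heat and its outcome is $H_{\Phi(u)}$.*
2. *The numbers $|I(u)|$ and $|I(u)\cap V_j|$ do not depend on $u$. Exactly $H_0$ and $H_1$ pass, and $O_{H_0}\ne O_{H_1}$. Hence the outcome of the ART1-NN does not depend on $u$.*
3. *No template contains another. Hence the ART1 fast learning rule produces this memory when its templates are presented once each at vigilance one.*

*If $M\le c_2s^2M^*$ is allowed, all the $O_j$ can in addition be made distinct.*

For $\rho<1$, let $M_0$ be the least dimension in which some memory and pattern with distinct $O_j$ give different outcomes in the two networks. Statement 1, and Statement 2 applied to the circuit consisting of one variable, give

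$$M^*/c_1\le M_0\le c_2M^*. \tag{6}$$

Section V shows that $c_1$ and $c_2$ stay bounded as the time scales are separated further, while $M^*\to\infty$.

**Statement 3:** *Consider an ART1-NN with $M$ lines and $n$ categories, with arbitrary templates, vigilance, and real bottom-up traces. Label each possible outcome $+1$ or $-1$. Suppose that, under some local encoding of the pairs $u,u'\in\{0,1\}^m$, the outcome is never decided by a tie and always has label $(-1)^{u\cdot u'}$. Then*

$$n(M+1)^2+1\ge2^{m/2}.$$

The inner product modulo two has circuits of size $O(m)$. For fixed admissible parameters and $\rho<1$, the AART1-NN therefore performs this classification with $O(m)$ nodes, while the ART1-NN needs $M+n\ge2^{m/6}-1$.

## IV. ANALYSIS OF THE SEARCH

### A. Preliminaries

We name the time instances of a reset as in [2]. A category is activated at $t_2$ and deactivated at $t_4$, and $X=I$ is restored at $t_1$. Thus $t_2<t_4<t_1$. The following lemma is proved in Appendix A.

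**Lemma 1:** *Let the parameters be admissible. The lines of $I$ first turn on simultaneously, and $X\subseteq I$ until any dead heat. Suppose that category $j$ is activated at $t_2$, with no dead heat up to and including that time. Then $X(t_2)=I$. If $j$ passes, it remains the only active category. If it does not pass, the following hold.*

1. *It is the only active category until a time $t_4\ge t_2+d$, and it is never active again. Every untried category has $y_k(t_4)\le\delta_2-\beta$.*
2. *The lines of $I\cap V_j$ stay on. Each line $i\in I\setminus V_j$ is off during an interval $[t_i^-,t_i^+]$, with $t_2<t_i^-<t_4$ and $t_4+\tau'\le t_i^+\le t_4+\tau$. Moreover,*
$$(\max t_i^--\min t_i^-)+(\max t_i^+-\min t_i^+)\le\xi .$$
3. *With $t_1=\max t_i^+$, the next activation, if any, occurs no earlier than $t_1+F$.*

Let $k$ and $l$ be untried categories, and put $\Delta=y_k-y_l$. Subtracting their equations (3) gives

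$$\dot\Delta=-\lambda\Delta+\phi,\qquad \lambda=1+A_2T_k+C_2\sum_jf_j,\qquad \phi=(1-A_2y_l)(T_k-T_l). \tag{7}$$

Since $-\beta\le y_l\le\delta_2$, we have $g\le1-A_2y_l\le G$. Always $\lambda\ge1$. Moreover, $\lambda\ge C_2$ while a category is active, and $\lambda\le\Lambda$ otherwise. Over one reset,

$$\Delta(t_1)=E(t_2)\Delta(t_2)+\int_{t_2}^{t_1}E(t)\phi(t)\,dt,\qquad E(t)=\exp\Big(-\int_t^{t_1}\lambda\Big). \tag{8}$$

Lemma 1 and ADM5 give

$$E(t_2)\le e^{-C_2d}\le\tfrac12,\qquad \int_{t_2}^{t_1}E\le\min\Big(1,\frac1{C_2}+\tau\Big)\le2\tau. \tag{9}$$

### B. Proof of Statement 1

Write $a_j=|I\cap V_j|$ and $b_j=|V_j|$, and let $O_k>O_l>0$. By (1),

$$\frac{O_k-O_l}{O_l}=\frac{(a_k-a_l)\sigma+a_kb_l-a_lb_k}{a_l(\sigma+b_k)}\ge\frac{\psi(M)}{LM^2}.$$

Indeed, the numerator is positive, and it is either an integer or of the form $|qL-p|$ with $1\le q\le M$. If $c_1M<M^*$, then $\psi(M)\ge\psi(c_1M)>\tau c_1^2M^2$. Therefore

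$$gF(O_k-O_l)>2G\tau O_l. \tag{10}$$

We claim that $\Delta>0$ at every activation time before which both $k$ and $l$ are untried. This holds at the first activation, because $\Delta$ starts at zero and $\phi>0$ once the lines are on.

Suppose the claim holds for all such pairs up to $t_2$. Then there has been no dead heat, and Lemma 1 applies. During the ensuing reset $\phi\ge-GO_l$, so (8) and (9) give $\Delta(t_1)\ge-2G\tau O_l$. After $t_1$ we have $\dot\Delta\ge g(O_k-O_l)$ whenever $\Delta\le0$. By (10), $\Delta$ becomes positive before $t_1+F$, and it remains positive through the next activation. This proves the claim.

Thus every competition is won by the untried category with the largest $O_j$, and by it alone. This proves part 1.

If $\rho=1$, every passing category has $V_j\supseteq I$, so that $T_j=O_j|X|/|I|$ at all times. For two passing categories with $O_k>O_l$, the term $\phi$ is never negative, and it is positive during the first competition. Hence $\Delta>0$ from then on, and $l$ cannot be activated before $k$. The search continues until a passing category is activated or the categories are exhausted. This proves part 2. ∎

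### C. Proof of Statement 2

Consider an undirected graph with nonnegative integer weights $\omega_{jk}$, where nonedges have weight zero. The *greedy walk* moves from its current vertex $j$ to the unvisited vertex $k$ with the largest $\omega_{jk}$. Appendix B proves the following.

**Lemma 2:** *For a circuit $\Phi$ of size $s$ there is a graph on $n\le14s$ vertices, including a start vertex and vertices $H_0,H_1$, with these properties.*

1. *For each variable $u_i$, one edge has weight $3u_i$, and this edge does not meet the start vertex. All other weights are constant.*
2. *The weights at each vertex sum to at most $12$, for every $u$.*
3. *The greedy walk from the start vertex has a unique choice at each step until it first enters $\{H_0,H_1\}$, which it does at $H_{\Phi(u)}$.*

The next lemma, proved in Appendix C, stores this graph in the overlaps of the templates while making the bottom-up inputs almost equal.

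**Lemma 3:** *Let $\nu\in\{3,n\}$. There exist a memory with one category per vertex, a local encoding with $M\le60W\nu nM^*/[\rho(1-\rho)]$, and a number $S>0$ such that parts 2 and 3 of Statement 2 hold. The $O_j$ are distinct if $\nu=n$. The start category has $O_j>\Omega/2$, and all other categories $k,l$ satisfy:*

* *(a) $\Omega/4\le O_k\le\Omega/2$ and $|O_k-O_l|\le S\tau/W$.*
* *(b) $|T_k-T_l|\le15S$ if $X\subseteq I$ contains the lines of $I$ common to all templates.*
* *(c) $T_k-T_l\ge S/2$ if $X=I\cap V_j$, where $j\notin\{k,l\}$ and $\omega_{jk}>\omega_{jl}$.*

The choices $\nu=3$ and $\nu=n$ give the two bounds on $M$ in Statement 2. It remains to show that the search follows the greedy walk.

The start category has the largest bottom-up input, so by (7) it alone wins the first competition. Suppose that the search has followed the walk, without a dead heat, up to a category $j\notin\{H_0,H_1\}$ activated at $t_2$. Let $k$ be the next vertex of the walk, let $l$ be any other untried category, and put $\Delta=y_k-y_l$. By Lemma 1, the hypothesis of (b) holds from the moment the lines turn on.

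*The Time Interval Before $t_2$:* We show that

$$|\Delta|\le60GS\tau \tag{11}$$

at every activation time up to $t_2$. While $X=I$, (a) gives $|\phi|\le GS\tau/W$. Since $\lambda\ge1$, the bound (11) is preserved during such periods, and in particular it holds at the first activation. If it holds when a reset begins, then (8), (9), and (b) bound $|\Delta|$ at the end of that reset by

$$\tfrac12\cdot60GS\tau+15GS\cdot2\tau=60GS\tau .$$

Thus (11) follows by induction.

*The Time Interval From $t_2$ to $t_1$:* Category $j$ does not pass, so it is reset. We divide the integral in (8) into three parts.

* Before $\min t_i^-$ we have $X=I$. By (a) and (9), this part is at least $-GS\tau/W$.
* On $[\max t_i^-,\min t_i^+]$ we have $X=I\cap V_j$, so $\phi\ge gS/2$ by (c). This interval contains $[t_4,t_4+\tau']$, where $E\ge e^{-\Lambda\tau}$. This part is at least $\frac12gS\tau'e^{-\Lambda\tau}$.
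* The remaining times have total length at most $\xi$. By (b), they contribute at least $-15GS\xi$.

By (9) and (11), the first term of (8) is at least $-60GS\tau e^{-C_2d}$. Adding the four estimates and using the definition of $\mu$, we obtain

$$\Delta(t_1)\ge S(\mu-G\tau/W)>0 .$$

*The Time Interval After $t_1$:* Until the next activation we have $X=I$, and (a) gives $\dot y_k\ge g\Omega/4-\delta_2$. Since $y_k(t_1)\ge-\beta$, that activation occurs by time $t_1+F'$. Up to that activation, (7) and (a) give

$$\Delta\ge e^{-\Lambda F'}\Delta(t_1)-\frac{GS\tau}{W}\ge S\Big(\mu e^{-\Lambda F'}-\frac{2G\tau}{W}\Big)>0,$$

by the choice of $W$. As $l$ was arbitrary, $k$ alone wins the competition.

By induction, the search reaches $H_{\Phi(u)}$ before the other passing category. By Lemma 1 it ends there. ∎

### D. Proof of Statement 3

We use Forster's theorem [13]: a real $2^m\times2^m$ matrix whose $(u,u')$ entry has sign $(-1)^{u\cdot u'}$ has rank at least $2^{m/2}$.

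Treat "none" as a category $0$ that always passes. Give it a constant input $O_0$ that lies above all the ignored values of the $O_j$ and below all their other values. Let $\eta_j$ be the label of $j$, and let $P_j(u,u')$ be the indicator that $j$ passes. For large $\kappa$, the matrix

$$\sum_{j=0}^n\eta_j\,P_j(u,u')\,e^{\kappa O_j(u,u')}$$

has the sign pattern $(-1)^{u\cdot u'}$.

By locality, $O_j$ is a function of $u$ plus a function of $u'$. The factor $e^{\kappa O_j}$ therefore only rescales the rows and columns of $P_j$. A row of $P_j$ is determined by two integers in $\{0,\dots,M\}$: the numbers of $u$-dependent lines in $I$ and in $I\cap V_j$. Each term with $j\ge1$ thus has rank at most $(M+1)^2$, and the term $j=0$ has rank one. The inequality follows. ∎

## V. PARAMETER CHOICES

In our unit of time, the values of [2, Table IV] are

$$A_1=D_1=D_2=1,\quad B_1=0.5,\quad C_1=100,\quad A_2=0.3,\quad B_2=C_2=10^4,\quad A_r=2,$$

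$$\epsilon_1=\epsilon_r=0.1,\quad \delta_1=\delta_2=0.01,\quad \delta_r=0.02,\quad \hat\delta_2=10^{-4},\quad L=1.01 .$$

The second part of ADM1 reads $0.5/102<0.01<1.5/103$. In ADM4 the exponential is below $2\times10^{-4}$, while $A_rr=0.02$. In ADM5 the first left-hand side is below $3\times10^{-4}$, and $C_2d=10$. The remaining constraints can be read from Table I, so these values are admissible. For them $\psi\equiv0.01$ and $M^*=5$, with $c_1=3$ and $W<7000$.

Now take any admissible parameters and separate the time scales further. That is, for $0<h\le1$, multiply $\epsilon_1,\epsilon_r$ by $h$ and divide $B_2,C_2$ by $h$. The quantities $\tau,\tau',d,1/\alpha,1/\alpha'$ are multiplied by $h$, while $\beta,g,G,\Lambda,v,r,F'$ are unchanged. Furthermore, $F$ and $\mu/\tau$ do not decrease, and $\chi$ does not increase. Hence the parameters stay admissible, and $c_1,c_2$ do not increase.

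For fixed $\rho<1$ and $h\to0$, (5) and (6) now give the following.

* If $L$ is rational, $\psi$ is bounded away from zero, so $M_0=\Theta(h^{-1/2})$.
* If $L$ is irrational, Dirichlet's approximation theorem gives $\psi(Q)\le1/Q$, so $M_0=O(h^{-1/3})$.
* If $L$ is badly approximable, for example a quadratic irrational, then $\psi(Q)=\Theta(1/Q)$, so $M_0=\Theta(h^{-1/3})$.

Within this family, agreement with ART1 on all $M$-line problems with distinct $O_j$ thus requires, and is ensured by, a time-scale ratio $\epsilon_2/\epsilon_1$ of order $M^2$ when $L$ is rational. For irrational $L$ it requires order at least $M^3$.

## VI. AN EXAMPLE NETWORK

The constant $c_2$ is large, but disagreement already occurs in small networks. Take the parameter values listed in Section V, with $\rho=0.4$, $M=28$, $I=\{1,\dots,25\}$, and

$$V_1=\{1,\dots,9\},\qquad V_2=\{11,\dots,28\},\qquad V_3=\{1,\dots,10,26,27\}.$$

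Then $O_1\approx1.008879$, $O_2\approx0.841199$, and $O_3\approx0.840966$, with $O_2-O_3<2.34\times10^{-4}$. Only categories 2 and 3 pass, so the ART1-NN chooses category 2. We show that the AART1-NN chooses category 3.

Category 1 wins the first competition, which lasts at least $\delta_2/\Omega>0.0099$. During it, $x_r$ decays from $0.01$ to below $0.0083$. Lines $10,\dots,25$ then turn off together at a time $t^-$. By (4),

$$t_4-t^-\ge0.1\,(0.02-0.0083)+10^{-4}=1.27\times10^{-3}.$$

By (2), these lines have activity below $0.0063$ at $t_4$, and so $t_1-t_4>3.7\times10^{-4}$.

Let $\Delta=y_3-y_2$. By (7), $\Delta(t^-)>-3.1\times10^{-4}$. On $[t^-,t_1]$ we have $T_2=0$ and $T_3>0.7568$, which gives $\Delta(t_4)>0.75\times10^{-4}$. On $[t_4,t_1]$ we have $y_2\le\delta_2-\beta+v\tau<-0.988$, and hence $\phi>0.98$. It follows that $\Delta(t_1)>4.3\times10^{-4}$.

After $t_1$, category 2 would reach its threshold within time $0.75$, even if it started from $-1$. Until the next activation $\lambda=1+0.3\,O_3$, and

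$$e^{\lambda(t-t_1)}\Delta(t)\ge\Delta(t_1)-1.3\,(O_2-O_3)\frac{e^{0.75\lambda}-1}{\lambda}>(4.3-3.8)\times10^{-4}>0 .$$

Category 3 therefore wins and codes $I$.

Note that $O_3/O_2<0.99973$, so this example satisfies the numerical form of CON14 given in [2, Section V], which asks for a ratio below $0.99979$. The discrepancy appears to come from a sign in the constant $p_5$ of [2, Table V]. The bound implied by [2, (E.1)] has a minus sign between its two terms, and leads to a ratio of about $0.998$.

## VII. CONCLUSIONS

We have compared the AART1-NN with the ART1-NN for admissible parameters and fast-learned traces that are constant during a search. For vigilance below one, the least dimension at which they can disagree on a problem with distinct bottom-up inputs is $M^*$, up to constant factors. Beyond it, $O(M^*)$ lines per gate suffice to store any circuit, and one search evaluates that circuit. The brief recovery of the $F_1$ field thus makes the dynamical network exponentially more compact, on an explicit problem, than the algorithm it was built to reproduce. At vigilance one the outcome is unaffected, barring ties. These are worst-case results, and they leave open how often the two networks disagree on memories learned from typical data.

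## APPENDIX A

Here we prove Lemma 1. The shunting equations keep $x_i<1/A_1$ and $-\beta\le y_j<1/A_2$. Also $0\le x_r<1/A_r$. We first record three facts.

* Suppose at most one category is active. By ADM1, a line outside $I$ relaxes toward a value below $\delta_1$. A line of $I$ relaxes toward $\bar x$ at rate $\alpha$ if no category is active. If $j$ is active, it relaxes toward a value above $\delta_1$ when $i\in V_j$, and toward $x_-$ at rate $\alpha'$ when $i\notin V_j$.
* By ADM3, an active category that receives no inhibition stays active. An inhibited category has $\dot y_j\le-C_2y_j$ whenever $y_j\ge0$. It therefore cannot become active, and if active it is deactivated in finite time.
* An inactive category has $\dot y_k\le v$. If it is inhibited, then $\dot y_k\le v-C_2(y_k+\beta)$.

We show by induction that the following holds at each activation time:

(A) $X=I$, $\ x_r\le r$, and the numbers $x_i-x_-$, $i\in I$, are within a factor $1+\chi$ of one another.

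*The Time Interval Before the First Activation:* The lines of $I$ have equal activities and cross $\delta_1$ at time $-\alpha^{-1}\ln(1-\delta_1/\bar x)$. At that time $x_r=r$, and afterward $x_r$ decays. Hence (A) holds at the first activation.

*The Time Interval After $t_2$:* While $j$ is active, all other categories are inhibited and the lines of $I\cap V_j$ stay on. If $j$ passes, the reset node receives no input and $j$ stays active.

Suppose $j$ does not pass. As long as $j$ stays active, line $i\in I\setminus V_j$ is due to turn off at

$$t_i^-=t_2+\frac1{\alpha'}\ln\frac{x_i(t_2)-x_-}{\delta_1-x_-}.$$

By (A) and ADM6, these times differ by at most $\chi/\alpha'\le d/2$. The reset node begins to receive input at one of them. Since $\dot x_r\le1/\epsilon_r$, it needs at least a further time $d$ to exceed $\delta_r$, and by ADM2 it does exceed it. Then $\hat y_j$ passes $\hat\delta_2$, and $j$ is deactivated at a time

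$$t_4\ge\min t_i^-+d\ge\max t_i^-+d/2 .$$

As $\hat y_j$ never decreases, $j$ is not activated again. For $i\in I\setminus V_j$ we obtain

$$0<x_i(t_4)-x_-\le(\delta_1-x_-)e^{-\alpha'd/2},$$

and these activities differ by at most $\chi(\delta_1-x_-)$. For an untried category, ADM5 gives

$$y_k(t_4)+\beta\le(\beta+\delta_2)e^{-C_2d}+v/C_2\le\delta_2 .$$

*The Time Interval After $t_4$:* No untried category can reach $\delta_2$ before $t_4+\beta/v=t_4+\tau+F$. Meanwhile the lines of $I\setminus V_j$ obey one common equation, and they rise to $\delta_1$ with speed between $\alpha(\bar x-\delta_1)$ and $\alpha(\bar x-x_-)$. Hence $\tau'\le t_i^+-t_4\le\tau$, and the $t_i^+$ differ by at most $\chi\tau$. This proves assertions 1–3.

*The Time Interval After $t_1$:* We have $X=I$ for a time at least $F$ before the next activation. At that activation, ADM4 gives $x_r\le e^{-A_rF/\epsilon_r}/A_r\le r$. For $i\in I$ we also have

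$$|x_i-\bar x|\le e^{-\alpha F}/A_1=\chi(\bar x-x_-)/3 .$$

Since $(1+\chi/3)/(1-\chi/3)\le1+\chi$ for $\chi\le1$, (A) holds again. ∎

## APPENDIX B

Here we prove Lemma 2. Give the circuit one *wire* for each argument of each gate, and one for the output. Each wire $e$ has a flag, initially down. We evaluate the circuit by a program with four kinds of instruction.

* READ $u_i$ leaves by its first exit if $u_i=1$, and by its second exit otherwise.
* SET $e$ raises the flag $e$ and has one exit.
* TEST $e$ leaves by its first exit if the flag is down, and by its second exit otherwise.
* $H_0$ and $H_1$ halt.

The program has one block for each variable and gate, in topological order. The block of a variable reads it and, if it equals one, sets the flags of its outgoing wires in turn. The block of a gate tests its two argument flags in turn, and jumps to the next block on finding one raised. If both are down, it sets the flags of its outgoing wires. A final TEST of the output wire leads to $H_0$ if the flag is down and to $H_1$ otherwise.

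This program halts at $H_{\Phi(u)}$. All jumps go forward, and at most three exits lead to any instruction. Each flag has exactly one SET, which precedes its only TEST.

The graph has a start vertex, a vertex for each instruction, a vertex for each exit, and two vertices $e',e''$ for each flag. There are $2(s-m)+1$ wires, so

$$n=3+3m+7\,[2(s-m)+1]\le14s .$$

The edges are as follows.

| Weight | Edges |
|---|---|
| $1$ | start to the first instruction; each exit to the instruction it leads to |
| $2$ | each READ or TEST to its second exit |
| $3u_i$ | READ $u_i$ to its first exit |
| $3$ | SET $e$ to $e'$; TEST $e$ to $e''$ |
| $4$ | $e''$ to the exit of SET $e$; $e'$ to the first exit of TEST $e$ |
| $5$ | $e'$ to $e''$ |

The weights sum to $12$ at a flag vertex, and to at most $8$ at any other vertex.

We claim that the greedy walk follows the program. More precisely, on arrival at an instruction, the previously visited vertices are the start, the instructions executed, the exits taken, and both vertices of each flag already set or tested. This holds at the first instruction. For the inductive step there are four cases.

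* At READ $u_i$, the comparison of $3u_i$ with $2$ selects the correct exit.
* At SET $e$, both flag vertices are unvisited. The walk goes to $e'$, then to $e''$, and then to the exit, since $4>3$.
* At TEST $e$ with the flag down, both flag vertices are unvisited. The walk goes to $e''$, then to $e'$, and then to the first exit.
* At TEST $e$ with the flag raised, $e''$ has been visited. The walk takes the second exit, since $2>1$.

At an exit, the only unvisited neighbor is the next instruction. Every choice above is strict, so the lemma follows. ∎

## APPENDIX C

Here we prove Lemma 3.

*Sizes:* Put $Q=M^*$. Choose integers $p$ and $1\le q\le Q$ with $|q\sigma-p|=\psi(Q)$, and let $\theta=\sigma-p/q$. Then $0\le p\le QL$ and $0<|\theta|=\psi(Q)/q\le1/q$.

Give each vertex $k$ a level $\ell_k$. The start has level $0$, and $H_0,H_1$ have levels $\nu-2,\nu-1$. The other vertices have level $0$ if $\nu=3$, and the distinct levels $1,\dots,n-3$ if $\nu=n$. Let $w=W\nu Q$, and let $a$ be the least integer with $a\ge17wn/(1-\rho)$ and $a\equiv p\pmod q$. Since $W\ge L$, we have $a>p$ and $a>\sigma$. Define

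$$a_k=a+\ell_kq,\qquad b_k=2a_k+\frac{a_k-p}{q},$$

except that $b_k=a$ for the start vertex.

*Lines:* We create six types of lines.

1. There are $a-13w$ lines of value $1$ that belong to every template.
2. For each edge $\{j,k\}$ of constant weight, there are $\omega_{jk}w$ lines of value $1$ that belong to $V_j$ and $V_k$ only.
3. For an edge $\{j,k\}$ of weight $3u_i$, there are four groups of $3w$ lines. The first has value $u_i$ and belongs to $V_j$ and $V_k$ only. The second and third have value $1-u_i$, and belong to $V_j$ alone and to $V_k$ alone, respectively. The fourth has value $u_i$ and belongs to no template.
4. Each $V_k$ receives private lines of value $1$ until $|I\cap V_k|=a_k$.
5. Lines of value $1$ belonging to no template are added until $|I|=\lfloor a_{H_0}/\rho\rfloor$.
6. From a common pool of $\max_k(b_k-a_k)$ lines of value $0$, each $V_k$ takes enough to make $|V_k|=b_k$.

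Whatever the value of $u_i$, its lines of type 3 contribute $6w$ to $|I|$ and $3w$ to each of $|I\cap V_j|$ and $|I\cap V_k|$. The numbers of lines of types 4 and 5 therefore do not depend on $u$.

Since the weights at a vertex sum to at most $12$, every template receives at least $w$ private lines. Hence no template contains another. Step 5 is possible because types 1–4 contribute at most

$$a+14wn+3wm\le(2-\rho)a\le a/\rho$$

lines to $I$. Step 6 is possible because $b_k-a_k\ge a\ge3w$ except at the start vertex, which has no lines of type 3.

We have $a_{H_0}-1<\rho|I|\le a_{H_0}$, so exactly $H_0$ and $H_1$ pass. Also $a_k\le18wn/(1-\rho)$ and $b_k\le3a_k$. Therefore

$$M\le\Big(\frac1\rho+2\Big)\frac{18wn}{1-\rho}+6wn\le\frac{60wn}{\rho(1-\rho)} .$$

Finally, for $j\ne k$,

$$|I\cap V_j\cap V_k|=a-13w+\omega_{jk}w. \tag{C.1}$$

*Bottom-Up Inputs:* The start category has input $\Omega a/(\sigma+a)>\Omega/2$. For every other category $\sigma+b_k=(2+1/q)a_k+\theta$, so

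$$O_k=\frac{\Omega}{2+1/q+\theta/a_k}\in\Big[\frac\Omega4,\frac\Omega2\Big]. \tag{C.2}$$

As $\theta\ne0$, different levels give different inputs.

Let $b=2a+(a-p)/q$ and $S=\Omega w/(\sigma+b)$. As in (C.2), $Sa/w\ge\Omega/4$. Using $a\ge Q$ and (5), we find

$$|O_k-O_l|\le\frac\Omega4\cdot\frac{|\theta|\nu q}{a^2}\le\frac{S\nu\,\psi(Q)}{aw}\le\frac{S\,\psi(Q)}{WQ^2}\le\frac{S\tau}{W}.$$

This proves (a).

*Inputs During a Reset:* For $k$ other than the start, write $T_k=O_k-\zeta_kN_k$, where $\zeta_k=\Omega/(\sigma+b_k)$ and $N_k=|(I\cap V_k)\setminus X|$. Since $0\le b_k-b\le3\nu Q\le b/W$, we have

$$(1-1/W)\,S/w\le\zeta_k\le S/w .$$

If $X$ contains the lines of type 1, then $N_k\le13w+\ell_kq\le(13+1/W)w$. Thus $0\le\zeta_kN_k\le14S$, and (b) follows from (a) and $\tau\le1$.

If $X=I\cap V_j$, then (C.1) gives $N_k=(13-\omega_{jk})w+\ell_kq$. When $\omega_{jk}\ge\omega_{jl}+1$, we conclude that

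$$\frac{T_k-T_l}{S}\ge-\frac1W+\Big(1-\frac1W\Big)(13-\omega_{jl})-\Big(13-\omega_{jk}+\frac1W\Big)\ge1-\frac{15}W\ge\frac12 .$$

This proves (c). ∎
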